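# A Short Proof of Tarafdar's Zero Duality Gap Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tarafdar (2010, Theorem 6) states that the Classical Lagrangian of a Lipschitz program has no duality gap under the Mangasarian-Fromovitz constraint qualification (MFCQ). Her Lagrangian equals $-\infty$ off the feasible set. For this Lagrangian, with multipliers ranging over the usual cone, we prove the theorem from two inequalities, assuming only that an optimal solution exists. An example shows that the conclusion fails, even under all her hypotheses, if infeasible actions receive their ordinary Lagrangian value or if only Kuhn-Tucker multipliers are admitted. We also give a short proof of the exact penalization that does hold when the objective is locally Lipschitz, the feasible sets are uniformly bounded and fully described by $C^1$ constraints, and MFCQ holds at every optimum.

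## 1 Introduction

Increasing returns, fixed costs and indivisibilities lead to optimization problems that convex duality does not cover. Tarafdar [15] studies Lagrangian methods for such problems. Her main result, Theorem 6, says that under MFCQ the value of a parameterized Lipschitz program is the saddle value of its Classical Lagrangian.

The argument in [15] has four stages. Linear programming duality gives a saddle value for a linearized problem (Theorem 3). This yields nearly optimal feasible directions (Corollary 4), and then bounds on the Dini derivatives of the value function (Theorem 5). Finally, calmness is inferred from these bounds and a duality theorem of Bonnans and Shapiro [2] is invoked.

In this paper we remove all four stages. The Lagrangian defined in [15, (3.1.1)] equals $-\infty$ at infeasible actions, so every optimal action forms a saddle point with the zero multiplier. This is Theorem 1, whose proof uses no lemma and no cited result.

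Since the proof rests on that definition, one may ask whether a stronger statement was available. Example 2 rules out the two natural candidates. Theorem 6 of [15] is false for the Lagrangian without the value $-\infty$, and it is false if the minimum is taken over Kuhn-Tucker multipliers only. The theorem therefore does not justify dropping the constraints of a nonconvex problem in exchange for linear prices. What MFCQ does give is an exact penalty, which we derive directly in Theorem 3.

The ideas we use are old. That the zero multiplier is optimal when the dualized constraints are also retained is folklore, although we know of no earlier application of this remark to the theorem of [15]. Theorem 3 is a parametric form of a classical result on exact penalties; see Han and Mangasarian [8], Burke [3] and Dolgopolik [5]. Its proof adapts the penalty argument of McShane [9], as developed by Bertsekas and Ozdaglar [1]. For the associated duality theory, see Rockafellar and Wets [14, Section 11.K] and Peng et al. [12]. The envelope bounds in Corollary 4 go back to Gauvin and Tolle [7], Gauvin and Dubeau [6], Rockafellar [13] and Clarke [4, Section 6.5]. Morand, Reffett and Tarafdar [10], [11] develop such bounds for economic models. Our contribution is the short proof of the theorem of [15] and the clarification of its scope.

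Section 2 fixes notation. Section 3 contains the main proof, the example and the penalty theorem. Section 4 gives applications, and the Appendix proves Corollary 4.

## 2 Mathematical Preliminaries

Norms are Euclidean. For a vector $z$, we write $z^+$ for its componentwise positive part. A locally Lipschitz function on an open set is Lipschitz on each compact subset.

The rest of this section is needed only for Corollary 4. Let $\varphi$ be real valued and Lipschitz near $z$. Its lower and upper Dini derivatives $D_+\varphi(z;d)$ and $D^+\varphi(z;d)$ are the lower and upper limits of $[\varphi(z+td)-\varphi(z)]/t$ as $t\downarrow0$. Clarke's directional derivative and generalized gradient are

$$\varphi^o(z;d)=\limsup_{z'\to z,\ t\downarrow 0}\frac{\varphi(z'+td)-\varphi(z')}{t},\qquad \partial\varphi(z)=\{\xi:\ \xi\cdot d\le\varphi^o(z;d)\text{ for all }d\}.$$

We use the following facts from [4, Sections 2.1, 2.3 and 2.5].

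- **(C1)** The correspondence $\partial\varphi$ has nonempty compact convex values and a closed graph. Both Dini derivatives lie between the minimum and the maximum of $\xi\cdot d$ over $\xi\in\partial\varphi(z)$.
- **(C2)** The set $\partial\varphi(z)$ is the convex hull of the limits of $\nabla\varphi(z_k)$ along points of differentiability $z_k\to z$.
- **(C3)** For locally Lipschitz $\psi$ and real $c$, we have $\partial(\varphi-c\psi)\subset\partial\varphi-c\,\partial\psi$, with equality if $\psi$ is $C^1$.

## 3 The Classical Lagrangian and Duality

Let $A\subset\mathbf R^n$ be the set of actions and $S\subset\mathbf R^m$ the set of parameters. We study

$$V(s)=\max_{a\in D(s)}f(a,s),\qquad D(s)=\{a:\ g(a,s)\le0,\ h(a,s)=0\}\subset A, \tag{3.0.1}$$

where $f$, $g$ and $h$ take values in $\mathbf R$, $\mathbf R^p$ and $\mathbf R^q$. The set of optimal solutions is $A^*(s)$.

Assumptions 1–4 of [15] require that:

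- $A$ is compact and convex, and $S$ is convex;
- $f$ is continuous, and $g$ and $h$ are $C^1$;
- $D$ is continuous with nonempty compact values;
- the functions are defined on a set $A'$ containing $A$.

In particular, they imply $A^*(s)\neq\emptyset$.

### 3.1 The Min-Max Lagrangian

The multiplier cone is $K=\mathbf R^p_+\times\mathbf R^q$. Put

$$L_0(a,\lambda,\mu;s)=f(a,s)-\lambda^Tg(a,s)-\mu^Th(a,s).$$

The Classical Lagrangian of [15, (3.1.1)] is

$$L(a,\lambda,\mu;s)=\begin{cases}L_0(a,\lambda,\mu;s)&\text{if }a\in D(s),\\ -\infty&\text{otherwise.}\end{cases} \tag{3.1.1}$$

### 3.2 The Constraint Qualification

A point $a\in D(s)$ satisfies MFCQ if the gradients $\nabla_ah_j(a,s)$ are linearly independent and some $\tilde y\in\mathbf R^n$ satisfies

$$\nabla_ah_j(a,s)\cdot\tilde y=0\ \text{ for all }j,\qquad \nabla_ag_i(a,s)\cdot\tilde y<0\ \text{ whenever }g_i(a,s)=0.$$

### 3.3 Zero Duality Gap

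Theorem 6 of [15] adds three hypotheses to Assumptions 1–4: $f$ is locally Lipschitz, $D$ is nonempty and uniformly compact near $s$, and MFCQ holds on $A^*(s)$. It concludes that $L$ has no duality gap and that

$$V(s)=\min_{\lambda,\mu}\max_aL(a,\lambda,\mu;s)$$

is a saddle value. The statement also mentions directions $x$ and $y$, which do not enter this conclusion. It leaves the range of the multipliers implicit. We take the usual cone $K$, and consider the Kuhn-Tucker alternative in Example 2.

The following theorem gives the whole conclusion under a weaker hypothesis.

**Theorem 1.** *Suppose $A^*(s)\neq\emptyset$, and let $L$ be given by (3.1.1). For every $a^*\in A^*(s)$, the point $(a^*,0,0)$ is a saddle point of $L$ on $A\times K$, and*

$$V(s)=\min_{(\lambda,\mu)\in K}\ \sup_{a\in A}L(a,\lambda,\mu;s)=\max_{a\in A}\ \inf_{(\lambda,\mu)\in K}L(a,\lambda,\mu;s).$$

**Proof.** For all $a\in A$ and $(\lambda,\mu)\in K$,

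$$L(a,0,0;s)\ \le\ V(s)\ \le\ L(a^*,\lambda,\mu;s). \tag{3.3.1}$$

Indeed, the left side is $f(a,s)$ if $a$ is feasible and $-\infty$ otherwise. The right side is $V(s)-\lambda^Tg(a^*,s)$, where $\lambda\ge0$ and $g(a^*,s)\le0$.

Both sides equal $V(s)$ at $(a^*,0,0)$, so this is a saddle point. Moreover, (3.3.1) gives

$$\inf_K\sup_AL\le V(s)\le\sup_A\inf_KL\le\inf_K\sup_AL,$$

and the outer extrema are attained at $(0,0)$ and $a^*$. ■

Under Assumptions 1–4, each inner supremum is a maximum, since $L_0$ is continuous and $D(s)$ is nonempty and compact. This completes the proof of Theorem 6 of [15]. The same proof works with $K$ replaced by any subset containing the origin.

We next show that the two other natural readings of the theorem are false.

**Example 2 (Increasing returns).** A producer turns $a$ units of input into $a^2$ units of output and has $s$ units available. Take

$$A=[0,2],\quad S=[\tfrac12,\tfrac32],\quad f(a,s)=a^2,\quad g(a,s)=(a-s,\,-a),$$

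with no equality constraints. Then $D(s)=[0,s]$ and $V(s)=s^2$.

At $s=1$ the only optimum is $a^*=1$. One constraint is active there, and its gradient is nonzero. Thus every hypothesis of [15, Theorem 6] holds. The unique Kuhn-Tucker multiplier is $\lambda^*=(2,0)$, and

$$L_0(a,\lambda^*;1)=1+(a-1)^2.$$

*(a) The conclusion fails for $L_0$.* For $\lambda\ge0$ and $0<\delta\le1$,

$$\tfrac12\big[L_0(1-\delta,\lambda;1)+L_0(1+\delta,\lambda;1)\big]=1+\delta^2+\lambda_2.$$

Taking $\delta=1$ shows that $\max_AL_0\ge2$ for every $\lambda\ge0$. Equality holds at $\lambda^*$, so

$$\min_{\lambda\ge0}\max_{a\in A}L_0(a,\lambda;1)=2>1=V(1).$$

Taking $\delta$ small shows that a gap remains on every interval $[1-\delta,1+\delta]$.

*(b) The conclusion fails for $L$ with Kuhn-Tucker multipliers only.* The only admissible multiplier is then $\lambda^*$, and

$$\max_{a\in A}L(a,\lambda^*;1)=\max_{0\le a\le1}\,[1+(a-1)^2]=2>V(1).$$

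The value function here is smooth. Hence no argument from calmness, in the local sense defined in [15], can establish either reading.

### 3.4 Exact Penalization

MFCQ played no role in Theorem 1. It matters when the constraints are removed from the domain and replaced by a penalty. For this we use the following hypothesis.

**Hypothesis (H) at $s\in S$.**

1. The set $A$ is compact. On an open set $A'\times S'\supset A\times S$, the function $f$ is locally Lipschitz and $g,h$ are $C^1$.
2. For each $s'\in S$, the set $D(s')=\{a\in A':g(a,s')\le0,\ h(a,s')=0\}$ is nonempty and contained in $A$.
3. MFCQ holds at every point of $A^*(s)$.

Part 2 says that $g$ and $h$ describe all the constraints. This is how we read Assumption 4 of [15], whose stated purpose is to handle boundary optima like interior ones.[^1]

Fix a compact set $B\subset A'$ whose interior contains $A$, and define

$$r(a,s)=\big\|\big(g(a,s)^+,\,h(a,s)\big)\big\|,\qquad F_c=f-c\,r.$$

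The function $r$ is locally Lipschitz and vanishes exactly at feasible points. Since $r^2$ is $C^1$, the function $r$ is differentiable wherever $r>0$, and there

$$\nabla r=u^T\nabla g+v^T\nabla h,\qquad (u,v)=(g^+,h)/r. \tag{3.4.1}$$

Note that $(u,v)$ is a unit vector with $u\ge0$.

**Theorem 3.** *Assume (H) at $s$. There are $c>0$ and a neighborhood $N$ of $s$ in $S$ such that*

$$V(s')=\max_{a\in B}F_c(a,s')\qquad\text{for all }s'\in N,$$

*and the set of maximizers is $A^*(s')$. Moreover, $V$ is Lipschitz on $N$.*

**Proof.** Let $T\subset S'$ be a closed ball centered at $s$, and let $\ell$ be a Lipschitz constant for $f$ and $r$ on $B\times T$. We claim that, for all large integers $k$ and all $s'\in S$ with $\|s'-s\|\le k^{-2}$, every maximizer of $F_k(\cdot,s')$ on $B$ is feasible.

Suppose not. Then for infinitely many $k$ there are $s_k\in S$ with $\|s_k-s\|\le k^{-2}$ and maximizers $a_k$ with $r(a_k,s_k)>0$. Passing to a subsequence, assume that $a_k\to\bar a$ and that the unit vectors in (3.4.1) at $(a_k,s_k)$ converge to $(u,v)$.

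Comparison with any $a^*\in A^*(s)$ gives

$$f(a_k,s_k)-k\,r(a_k,s_k)\ \ge\ F_k(a^*,s_k)\ \ge\ V(s)-(1+k)\ell k^{-2}.$$

Since $f$ is bounded on $B\times T$, it follows that $r(\bar a,s)=0$ and $f(\bar a,s)\ge V(s)$. Thus $\bar a\in A^*(s)$, and $a_k$ is interior to $B$ for large $k$.

By maximality, for all $a\in B$,

$$k\,[r(a_k,s_k)-r(a,s_k)]\le f(a_k,s_k)-f(a,s_k)\le\ell\,\|a-a_k\|.$$

Hence $\|\nabla_ar(a_k,s_k)\|\le\ell/k$. Taking limits in (3.4.1) yields

$$u^T\nabla_ag(\bar a,s)+v^T\nabla_ah(\bar a,s)=0,$$

where $u\ge0$, and $u_i=0$ whenever $g_i(\bar a,s)<0$. Multiplying by the MFCQ direction $\tilde y$ at $\bar a$ gives $u=0$. Linear independence then gives $v=0$. This contradicts $\|(u,v)\|=1$ and proves the claim.

Now fix a large $k$, and put $c=k$ and $N=\{s'\in S:\|s'-s\|\le k^{-2}\}\subset T$. For $s'\in N$, all maximizers of $F_c(\cdot,s')$ are feasible, and $F_c=f$ at feasible points. This identifies both the maximum and the maximizers. Finally, on $N$ the function $V$ is a maximum of functions with the common Lipschitz constant $(1+c)\ell$. ■

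Since the maximizers lie in $A$, we may replace $B$ by $A$. Two Lagrangian formulas follow under (H). Neither uses the value $-\infty$.

First, let $K_c=\{(\lambda,\mu)\in K:\|(\lambda,\mu)\|\le c\}$. The Cauchy-Schwarz inequality gives $\min_{K_c}L_0=F_c$, so

$$V(s')=\max_{a\in A}\ \min_{(\lambda,\mu)\in K_c}L_0(a,\lambda,\mu;s')\qquad(s'\in N).$$

In this sense $L_0$ is an exact penalization with bounded multipliers. Example 2 shows that the maximum and the minimum cannot be interchanged in general.

Second, rewrite the constraints as $g_i^+\le0$ and $|h_j|\le0$. Their ordinary Lagrangian is

$$L^+=f-\sum_i\lambda_ig_i^+-\sum_j\mu_j|h_j|,\qquad \lambda,\mu\ge0.$$

When every multiplier equals $c$, we have $L^+\le F_c\le V(s')$ on $A$. At any $a^*\in A^*(s')$, we have $L^+=V(s')$ for all multipliers. Thus $L^+$ has a saddle point, with value $V(s')$, for every $s'\in N$.

## 4 Applications

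### 4.1 Envelope Bounds

In [15], differential bounds are a step toward duality. Here they follow from Theorem 3.

For $a\in A^*(s)$, let $M(a)$ be the set of vectors

$$\varsigma_s-\lambda^T\nabla_sg(a,s)-\mu^T\nabla_sh(a,s),$$

where $(\varsigma_a,\varsigma_s)\in\partial f(a,s)$ and $(\lambda,\mu)\in K$ satisfy

$$\lambda^Tg(a,s)=0,\qquad \varsigma_a=\lambda^T\nabla_ag(a,s)+\mu^T\nabla_ah(a,s).$$

**Corollary 4.** *Assume (H) at an interior point $s$ of $S$. Then $M(a)\ne\emptyset$ for each $a\in A^*(s)$, and*

$$\partial V(s)\subset\operatorname{co}\bigcup_{a\in A^*(s)}M(a).$$

*For every $x\in\mathbf R^m$,*

$$\sup_{a\in A^*(s)}\ \inf_{\xi\in M(a)}\xi\cdot x\ \le\ D_+V(s;x)\ \le\ D^+V(s;x)\ \le\ \sup_{a\in A^*(s)}\ \sup_{\xi\in M(a)}\xi\cdot x.$$

**Proof.** See the Appendix. ■

These bounds use the joint generalized gradient of $f$, whereas [15, Theorem 5] is written with the partial gradient $\partial_sf$. The distinction matters. Take $f(a,s)=\min\{|a|,|s|\}-a^2$ with the constraints $-1\le a\le1$. Then $A^*(0)=\{0\}$, no constraint is active, and $\partial_sf(0,0)=\{0\}$. An upper bound based on the partial gradient would be $0$. But $V(s)=|s|-s^2$ near $0$, so $D^+V(0;1)=1$.

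### 4.2 Increasing Returns

Return to Example 2 at $s=1$, and charge the producer $c$ per unit of input used beyond the endowment. The payoff $a^2-c(a-1)^+$ is increasing on $[0,1]$ and convex on $[1,2]$. Its maximum on $A$ is therefore $\max\{1,4-c\}$, and any $c>3$ makes $a^*=1$ the unique choice.

Corollary 4 applies with $M(1)=\{2\}$ and gives $V'(1)=2$. The example thus separates three quantities: the zero multiplier of Theorem 1, the shadow price $2$, and the penalty rate $c>3$ that enforces the constraint.

## 5 Appendix

**Proof of Corollary 4.** Take $c$ from Theorem 3 and write $F=F_c$.

*Step 1: the generalized gradient of $r$.* Let $a\in D(s)$, and let $C$ be the convex set of vectors $u^T\nabla g(a,s)+v^T\nabla h(a,s)$ with

$$u\ge0,\qquad u^Tg(a,s)=0,\qquad\|(u,v)\|\le1.$$

At a point of differentiability, $\nabla r$ is given by (3.4.1) if $r>0$. It is zero if $r=0$, because $r\ge0$. Hence every limit of such gradients at $(a,s)$ lies in $C$, and (C2) gives $\partial r(a,s)\subset C$.

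*Step 2: the inclusion and the upper bound.* Suppose $V$ is differentiable at points $s_k\to s$, with $\nabla V(s_k)\to\xi$. Choose $a_k\in A^*(s_k)$. Along a subsequence $a_k\to a$, and $a\in A^*(s)$ by continuity of $f$, $g$, $h$ and $V$.

For large $k$, Theorem 3 gives $F(a',s')\le V(s')$ for $(a',s')$ near $z_k=(a_k,s_k)$, with equality at $z_k$. So for every direction $d=(y,x)$,

$$F^o(z_k;d)\ \ge\ \limsup_{t\downarrow0}\frac{F(z_k)-F(z_k-td)}{t}\ \ge\ \lim_{t\downarrow0}\frac{V(s_k)-V(s_k-tx)}{t}\ =\ \nabla V(s_k)\cdot x.$$

That is, $(0,\nabla V(s_k))\in\partial F(z_k)$. By (C1), (C3) and Step 1,

$$(0,\xi)\in\partial F(a,s)\subset\partial f(a,s)-c\,C.$$

With $(\lambda,\mu)=c(u,v)$, this says that $\xi\in M(a)$. The inclusion for $\partial V(s)$ now follows from (C2), and the upper bound from (C1).

*Step 3: the lower bound.* Fix $a^*\in A^*(s)$. Replace $f$ by $f-\|a-a^*\|^2$, and let $W$ be the new value function. Then $W\le V$ and $W(s)=V(s)$.

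The new problem has $a^*$ as its only optimum at $s$, and it satisfies (H). By (C3), the set $M(a^*)$ is unchanged. Step 2 therefore gives

$$\emptyset\ne\partial W(s)\subset\operatorname{co}M(a^*).$$

In particular $M(a^*)\neq\emptyset$, and by (C1),

$$D_+V(s;x)\ \ge\ D_+W(s;x)\ \ge\ \inf_{\xi\in M(a^*)}\xi\cdot x.$$

Taking the supremum over $a^*$ completes the proof. ■

[^1]: Theorem 1 does not depend on this reading, but exact penalization does. Impose the closed unit disc $A\subset\mathbf R^2$ as a separate constraint, and take $f=a_1$ and $g=1-a_2$. The only feasible point is $(0,1)$, and MFCQ holds there for $g$. Yet $\max_A(f-cg^+)=\sqrt{1+c^2}-c>0=V$ for every $c>0$.
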